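# The Nonstochastic Max k-Armed Bandit Problem: Optimal Guarantees for the r-th Best Payoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the max k-armed bandit problem only the best payoffs count. We study the problem with no statistical assumptions: the payoffs form an arbitrary table, fixed before play begins. We ask that, with probability $1-\delta\ge\frac12$, the $r$-th best payoff received be at least the $s$-th best payoff of every arm. Uniform sampling needs $s$ of order $k\ln(1/\delta)+rk$. For real payoffs and runs of unrestricted length, we show that the smallest possible $s$ is $\Theta(k\ln(1/\delta)+r\ln k)$. As $r\to\infty$ with vanishing error, the optimal ratio $s/r$ is $\ln k+\ln\ln k+o(1)$ for large $k$. We also characterize, within a factor of 24, the guarantees that one algorithm can offer for $r=1,2,4,\dots$ together. All of these bounds are attained by a simple rule that uses only the ranks of past payoffs. Finally, if payoffs are multiples of $\Delta$ and there are at most $hr$ trials, the optimal ratio is $\ln m+O(\ln\ln m)$, where $m=\min\{k,1/\Delta,h\}$.

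## 1 Introduction

The classical k-armed bandit problem asks for a large total payoff from $n$ pulls of $k$ slot machines. Auer et al. [2] showed that this goal needs no probabilistic model. Even if an adversary writes down every payoff in advance, a player can do almost as well as the best arm.

The max k-armed bandit problem [7] asks instead for large individual payoffs. It models the allocation of runs among search heuristics when only the best solutions will be kept. Streeter and Smith [15] found that parametric models can fit such heuristics badly, and proposed a distribution-free algorithm, Threshold Ascent. It maintains a threshold equal to the $r$-th best payoff so far (their parameter $s$ is our $r$) and tries to raise it. They proved no guarantee for it. This paper determines how high that threshold can be raised when nothing is assumed about the payoffs.

### 1.1 Motivations

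Let $k\ge2$. An instance is a table of payoffs $x_{t,i}\in[0,1]$, with a row for each trial $t\le n$ and a column for each arm $i\le k$. On trial $t$ the algorithm pulls an arm $I_t$ and sees only $x_{t,I_t}$. The algorithm may randomize and may know $n$. By conditioning on the table, a guarantee for all tables also covers random payoffs with any drift or dependence, provided they do not react to the pulls.

Let $T_r$ be the $r$-th largest payoff received. Let $V_s$ be the maximum, over the columns, of the $s$-th largest entry of the column. Entries are counted with multiplicity, and the $j$-th largest of fewer than $j$ numbers is $-\infty$. An algorithm is **$(r,s,\delta)$-competitive** if

$$\mathbb P[T_r\ge V_s]\ge1-\delta\quad\text{for every } n \text{ and every table.}$$

In words, if some arm reaches a level $s$ times, the algorithm should reach that level $r$ times. The **optimal ratio** $c(k)$ is the infimum of the numbers $c$ for which there are $(r,\lceil cr\rceil,\delta_r)$-competitive algorithms with $\delta_r\to0$ as $r\to\infty$.

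No deterministic algorithm is competitive, because the table can hold 0 in the cells it pulls and 1 elsewhere. Uniform random sampling has ratio $k$. If $V_s$ were known, we could run an algorithm of [2] on the indicator of reaching $V_s$ and obtain ratio 1. But $V_s$ depends on the future, and this matters even with three payoff values.

*Example 1.* For $s$ trials, arm 1 pays $\frac12$, while arm 2 pays 0 or 1 according to a fair coin. There are two possible endings. In the first, all later payoffs are 0. In the second, arm 2 keeps paying 1 until it has done so $s$ times in all, and every other later payoff is 0.

Suppose an algorithm gives arm 2 an expected fraction $f$ of the first $s$ trials. Its expected number of payoffs $\ge V_s$ is at most $(1-f/2)s$ in the first ending and $(1+f)s/2$ in the second. One of these is at most $3s/4$. So some constant factor must be lost, and the question is how it grows with $k$.

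### 1.2 Contributions

1. We analyze a simple algorithm, Follow the Elite, and prove matching lower bounds. For all $k\ge2$, $r\ge1$ and $\delta\le\frac12$, the smallest achievable $s$ is
$$\Theta\big(k\ln(1/\delta)+r\ln k\big).$$
For the single best payoff, uniform sampling is therefore optimal up to a constant. However, about $k/\ln k$ good payoffs can be had at the same order of cost as one.

2. We determine the optimal ratio up to a vanishing additive term:
$$c(k)=\ln k+\ln\ln k+o(1)\qquad(k\to\infty).$$
The lower bound holds even if the algorithm sees the whole row after each trial.

3. We determine, within a factor of 24, which guarantees a single algorithm can give for $r=1,2,4,\dots$. The criterion is a summability condition resembling Kraft's inequality.

4. The lower bounds in items 1–3 use finely spaced payoffs and long runs. For payoffs on a grid of mesh $\Delta$, as in [15], and $n\le hr$ trials, we show that the optimal ratio is $\ln m+O(\ln\ln m)$ with $m=\min\{k,1/\Delta,h\}$.

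### 1.3 Related Work

The guarantees we know for the max k-armed bandit problem assume that each arm's payoffs are independent and identically distributed. They also assume an extreme value law [7, 14], an approximately Pareto tail [6], a known lower bound on the tails [8], or some form of tail dominance [3, 5]. Without conditions on the tails, Nishihara et al. [13] show that every policy can be slower than the best arm by a factor of $k$. Quantile objectives have been studied for stochastic arms in [16]. For arbitrary tables of real payoffs we know of no earlier ratio better than $k$.

Other objectives that are not sums also rule out vanishing regret against an adversary. Examples are risk-adjusted return [9] and reward under budget constraints [12]. In the latter case the optimal competitive ratio is logarithmic in the horizon.

Our sampling rule belongs to a family familiar in evolutionary computation, where operators are chosen by probability matching with a minimum probability [17] and are credited by rank [10]. What is new here is the choice of weights and the proof of optimality. We borrow importance weighting from [2] and exponential weights from [11]. A logarithmic loss from weights that can only increase also appears in online set cover [1]. Nested intervals are used to attack sampling algorithms in [4], where the adversary is adaptive. Lemma 6 adapts the equal-revenue distribution of pricing theory.

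## 2 Follow the Elite

The algorithm takes weights $w_1\ge w_2\ge\dots\ge0$ whose sum is less than 1.

> Procedure **FollowTheElite**$(w)$:
>
> 1. Start with an empty list.
> 2. On each trial:
>
>    (a) Select position $l$ of the list with probability $w_l$, and choose the arm that produced the payoff stored there. With the remaining probability, choose an arm uniformly at random.
>
>    (b) Pull the chosen arm. Insert its payoff into the list, which is kept in decreasing order with ties broken arbitrarily.

Every arm has probability at least $a=(1-\sum_l w_l)/k$ on every trial. The procedure does not need $n$, and it need only store positions of positive weight.

### 2.1 Analysis

The analysis rests on the quantity

$$\mu_r=\max_{0\le z<r}\ \sum_{y=0}^{r-z-1}\frac1{a+w_{z+1}+\dots+w_{z+y}}.$$

Lemma 1 shows that, until a level has been reached $r$ times, an unbiased estimate of how often any one arm reached it stays at most $\mu_r$. Lemma 2 turns this into a guarantee. Theorems 1 and 2 then follow from two choices of weights.

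We use a standard martingale form of Chernoff's bound.

**Chernoff's inequality.** *Let $X_1,\dots,X_n\in[0,B]$ be adapted to a filtration $(\mathcal F_t)$. Put $X=\sum_tX_t$ and $M=\sum_t\mathbb E[X_t\mid\mathcal F_{t-1}]$. For $0<\epsilon\le1$ and $\alpha>0$,*

$$\mathbb P\left[X\le(1-\tfrac\epsilon2)M-\tfrac{B\alpha}\epsilon\right]\le e^{-\alpha},$$

*and the same holds with $X$ and $M$ exchanged.*

Both statements follow from Markov's inequality and the bound $\mathbb E\exp\big((\theta X-(e^\theta-1)M)/B\big)\le1$, with $\theta=\mp\epsilon$.

Let $q_t(i)$ be the probability, given the past, that the algorithm pulls arm $i$ on trial $t$.

**Lemma 1.** *Fix an arm $i$ and a level $\tau$. On every run of Follow the Elite with $T_r<\tau$,*

$$\sum_{t=1}^n\frac{\mathbf 1\{I_t=i,\ x_{t,i}\ge\tau\}}{q_t(i)}\le\mu_r .$$

*Proof.* Call a payoff good if it is at least $\tau$. Suppose the run receives $Y$ good payoffs from arm $i$ and $z$ from the other arms. Then $Y+z<r$.

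Consider the trial on which the $(y+1)$-st good payoff from arm $i$ is received. Just before it, the list holds $y$ good payoffs from arm $i$ and some number $z'\le z$ from other arms. These fill the first $z'+y$ positions. Since the weights are nonincreasing,

$$q_t(i)\ge a+w_{z'+1}+\dots+w_{z'+y}\ge a+w_{z+1}+\dots+w_{z+y}.$$

Summing the reciprocals over $y<Y$ proves the lemma. □

**Lemma 2.** *If $s>\mu_r$, then on every table Follow the Elite satisfies*

$$\mathbb P[T_r<V_s]\le\exp\left(-\frac{a(s-\mu_r)^2}{2s}\right).$$

*Proof.* We may assume $n\ge s$. Let $\tau=V_s$, and let $i$ be an arm with at least $s$ entries $\ge\tau$. Both are determined by the table.

The summands in Lemma 1 lie in $[0,1/a]$, and their conditional means add up to at least $s$. On the event $T_r<V_s$ their sum is at most $\mu_r$. Apply Chernoff's inequality with $\epsilon=(s-\mu_r)/s$ and $\alpha=a(s-\mu_r)^2/(2s)$. □

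A *profile* is a sequence $s_0,s_1,\dots$ with values in $\{1,2,\dots,\infty\}$. An algorithm *achieves* the profile with error $\delta$ if it is $(2^j,s_j,\delta)$-competitive for each $j$ with $s_j<\infty$. Write $\ln_+x=\ln\max\{x,1\}$. Call a profile *$\delta$-admissible* if

$$s_j\ge k\ln\frac1\delta\ \text{ for all } j,\qquad\text{and}\qquad\sum_{j\ge0}\frac{2^j}{s_j}\ln_+\frac{k2^j}{s_j}\le1. \tag{1}$$

**Theorem 1.** *Let $0<\delta\le\frac12$. If $(s_j)$ is $\delta$-admissible, then Follow the Elite with suitable weights achieves $(24s_j)$ with error $\delta$.*

*Proof.* Put $\rho_j=2^j/s_j$ and $\omega_j=\frac12\rho_j\ln_+(k\rho_j)$, and let

$$w_l=\sum_{j:\,2^j\ge l}\omega_j2^{-j}.$$

These weights are nonincreasing and sum to $\sum_j\omega_j\le\frac12$. Hence $a\ge1/(2k)$.

Fix $j$ with $s_j<\infty$, and let $r=2^j$ and $x=k\rho_j$. If $x\le e$, then $\mu_r\le2kr=2xs_j\le7s_j$. Otherwise we use $w_l\ge\omega_j/r$ for $l\le r$ and compare the sum with an integral:

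$$\mu_r\le2k+\frac r{\omega_j}\ln(1+2k\omega_j)=2k+2s_j\,\frac{\ln(1+x\ln x)}{\ln x}\le7s_j .$$

The last step uses $1+x\ln x\le x^2$ and $s_j\ge k\ln2$.

With $s=24s_j$, Lemma 2 bounds the error by $\exp(-17^2s_j/(96k))\le e^{-s_j/k}\le\delta$. □

For a single large $r$, the sharp ratio comes from weights that slightly favor the top of the list. Let $\lambda$ be the positive root of $\lambda=1+\ln(1+k(1+\lambda))$, and define

$$U(k)=\lambda-1+e/\lambda .$$

Since $\lambda\sim\ln k$, we have $U(k)=\ln k+\ln\ln k+o(1)$.

**Theorem 2.** *For every $r$ there are weights with $1/a=k(1+\lambda)$ and $\mu_r\le1/a+U(k)\,r$. Consequently $c(k)\le U(k)$.*

*Proof.* Let $\epsilon=1/\lambda$ and $\Phi(u)=u^{1+\epsilon}/(1+\epsilon)$. Set

$$w_l=\Phi\left(\tfrac{r-l+1}r\right)-\Phi\left(\tfrac{r-l}r\right)\quad(l\le r),$$

and $w_l=0$ for $l>r$. The weights are nonincreasing because $\Phi$ is convex. They sum to $1/(1+\epsilon)$, which gives the stated value of $a$. In particular $\ln(1+1/a)=\lambda-1$.

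Fix $z<r$ and put $u=1-z/r$. The corresponding sum in the definition of $\mu_r$ has decreasing terms. It is therefore at most $1/a+rI$, where

$$I=\int_0^u\frac{dv}{a+\Phi(u)-\Phi(u-v)}.$$

For $0\le t\le1$ we have $(1-t)^\epsilon\le e^{-\epsilon t}\le1/(1+\epsilon t)$. It follows that $1-(1-t)^{1+\epsilon}\ge(1+\epsilon)t/(1+\epsilon t)$. Taking $t=v/u$ gives

$$\Phi(u)-\Phi(u-v)\ge\frac{u^\epsilon v}{1+\epsilon v/u}.$$

Since $u^\epsilon\le1$ and $v/(a+u^\epsilon v)$ increases with $v$,

$$I\le\int_0^u\frac{1+\epsilon v/u}{a+u^\epsilon v}\,dv\le u^{-\epsilon}\ln\left(1+\frac ua\right)+\frac{\epsilon}{a/u+u^\epsilon}. \tag{2}$$

The first term in (2) is nondecreasing on $(0,1]$. Indeed, with $x=u/a$, its derivative has the sign of $\lambda-(1+1/x)\ln(1+x)$, and

$$(1+1/x)\ln(1+x)\le1+\ln(1+x)\le\lambda .$$

So the first term is at most $\ln(1+1/a)=\lambda-1$.

The denominator of the second term is at least 1 if $u\le a$, and at least $a^\epsilon\ge1/e$ otherwise. Hence $I\le U(k)$.

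Finally, let $c>U(k)$ and $s=\lceil cr\rceil$. Since $a$ does not depend on $r$, the bound of Lemma 2 tends to 0 exponentially in $r$. □

### 2.2 Discussion

**Where the logarithm comes from.** An arm that reaches the unknown level starts with probability about $1/k$. Each success adds about $1/r$ to that probability. This credit cannot be lost before the algorithm has $r$ good payoffs, since no worse payoff can displace a good one. The probability therefore doubles after about $r$ further opportunities, and about $\ln k$ doublings are needed.

**Payoffs that react to the algorithm.** Suppose each row may depend on earlier pulls, as when heuristics share their best solution. Let $V_s$ refer to the realized table. The argument of Lemma 2 still applies to each fixed pair $(i,\tau)$. If payoffs are multiples of $\Delta$, a union bound over the positive levels shows that Lemma 2 holds with its right side multiplied by $k/\Delta$.

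## 3 Lower Bounds

Follow the Elite behaves as though probability, once promised to an arm, could not be taken back. We now show that every algorithm can be held to promises of this kind. Except for the first claim in the proof of Theorem 4, this section applies even to algorithms that see the whole row after each trial.

### 3.1 Commitments

Fix an algorithm. A *history* is a finite sequence of rows, each with exactly one nonzero entry, which is rational. For $n>|H|$, let $p^n(H)$ be the distribution of the arm pulled on trial $|H|+1$ when the table has $n$ rows and begins with $H$. This distribution is averaged over the algorithm's coins, so a table built from it is fixed in advance.

There are countably many histories. By a diagonal argument, there is a sequence of horizons along which $p^n(H)$ converges for every $H$. Call the limit $p(H)$.

A *position* is a pair $(H,J)$, where $J\subseteq(0,1)$ is a nonempty open interval containing no entry of $H$. The entries of $H$ above $J$ are called *kept*. The initial position has $H$ empty and $J=(0,1)$. The *commitment* to arm $i$ is

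$$m_i(H,J)=\inf_{H'}\ p_i(HH'),$$

where $H'$ ranges over all histories, including the empty one, whose nonzero entries lie in $J$. Taking $H'$ empty shows that

$$\sum_im_i\le1. \tag{3}$$

**Lemma 3.** *Given a position, an arm $i$ and $\eta>0$, the history can be extended to a new position with the following properties.*

1. *The kept entries are the old ones and one new entry in column $i$.*
2. *The probability under $p$ of pulling the new entry is at most $m_i+\eta$, where $m_i$ is the old commitment.*
3. *No commitment decreases.*

*Proof.* Choose $H'$ as in the definition with $p_i(HH')\le m_i+\eta$. Choose a rational $v\in J$ above all entries of $H'$. Append $H'$, followed by a row with $v$ in column $i$. Take as the new interval the part of $J$ that lies strictly above the entries of $H'$ and strictly below $v$.

The first two properties are immediate. Every continuation allowed from the new position is also a continuation allowed from the old one, so the infima cannot decrease. □

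Call this step a *move on arm $i$*, and call the old commitment $m_i$ its *cost*. We fix $\eta>0$ and make the $t$-th move with tolerance $\eta2^{-t}$.

**Lemma 4.** *Suppose the algorithm is $(r,s,\delta)$-competitive. Any finite sequence of moves from the initial position that includes $s$ moves on one arm has total cost at least $(1-\delta)r-\eta$.*

*Proof.* Pad the final history with zero rows to length $n$. One arm has $s$ kept entries, so every entry $\ge V_s$ is kept. The expected number of kept entries that the algorithm pulls is therefore at least $(1-\delta)r$. Along the chosen horizons, this expectation converges to at most the total cost plus $\eta$. □

Let $g(x)=(e^x-1)/x$, which increases from $g(0)=1$. Define $\kappa_j$ by

$$\int_0^{\kappa_j}g(x)\,dx=j .$$

Since $g(x)\le e^x$, we have $\kappa_j\ge\ln(j+1)$. Since $\int_0^cg\sim e^c/c$ as $c\to\infty$, we also have $\kappa_k=\ln k+\ln\ln k+o(1)$.

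**Fact 1.** *Fix an integer $s\ge1$. Let $b_1=s$ and $b_j=b_{j-1}\big(1-(1+1/b_{j-1})^{-s}\big)$. Then $b_j\le s/\kappa_j$.*

*Proof.* Put $c_j=s/b_j$. The inequality $(1+c/s)^{-s}\ge e^{-c}$ gives $c_j\ge c_{j-1}/(1-e^{-c_{j-1}})$. Equivalently, $c_j-c_{j-1}\ge1/g(c_{j-1})$. Thus the integral of $g$ over $[c_{j-1},c_j]$ is at least 1, as is its integral over $[0,c_1]=[0,1]$. Summing gives $c_j\ge\kappa_j$. □

The next lemma is the main step. At small cost, we can either give one arm many kept entries or use up a prescribed amount of commitment.

**Lemma 5.** *Let $K$ be a set of $j\ge1$ arms, and let $s\ge1$ and $\beta\ge0$. From any position there is a finite sequence of moves on arms of $K$, of total cost at most $\beta s/\kappa_j$, that either includes $s$ moves on one arm or ends with $\sum_{i\in K}m_i>\beta$.*

*Proof.* By Fact 1 it suffices to obtain cost at most $\beta b_j$. We use induction on $j$. For $j=1$, move on the single arm as long as its commitment is at most $\beta$, stopping after $s$ moves.

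For $j>1$, choose $i\in K$ and define

$$A_l=\beta(b_{j-1}-b_j)\big((1+1/b_{j-1})^l-1\big),\qquad\beta_l=\frac{\beta b_j-A_{l-1}}{b_{j-1}}.$$

Direct calculation gives $A_0=0$, $A_s=\beta b_j$ and $A_l-A_{l-1}=\beta-\beta_l$. The sequence $A_l$ is nondecreasing, so $\beta_l\ge0$ for $1\le l\le s$.

For $l=1,\dots,s$, proceed as follows. At the start of step $l$ the cost so far is at most $A_{l-1}$.

- If $m_i\le\beta-\beta_l$, move on arm $i$. The cost so far is then at most $A_l$.
- If $m_i>\beta-\beta_l$, apply the induction hypothesis to $K\setminus\{i\}$ with parameter $\beta_l$, and stop.

If the second case never occurs, we make $s$ moves on arm $i$ at cost at most $A_s=\beta b_j$.

If it occurs at step $l$, the total cost is at most $A_{l-1}+\beta_lb_{j-1}=\beta b_j$. Either some arm receives $s$ moves, or the commitments to $K\setminus\{i\}$ add up to more than $\beta_l$. In the latter case the commitments to $K$ add up to more than $\beta$, because $m_i$ has not decreased. □

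### 3.2 Results

**Theorem 3.** *Every $(r,s,\delta)$-competitive algorithm has $s\ge(1-\delta)\kappa_kr$. Consequently*

$$\kappa_k\le c(k)\le U(k),\qquad\text{and so}\qquad c(k)=\ln k+\ln\ln k+o(1).$$

*Proof.* Apply Lemma 5 to all $k$ arms with $\beta=1$. By (3), the resulting sequence must include $s$ moves on one arm. Lemma 4 gives $s/\kappa_k\ge(1-\delta)r-\eta$, and $\eta$ is arbitrary. The upper bound is Theorem 2. □

For example, $6.2<c(100)<7.2$, whereas uniform sampling has ratio 100.

The next theorem is the converse of Theorem 1.

**Theorem 4.** *Let $0<\delta\le\frac12$. If some algorithm achieves the profile $(s_j)$ with error $\delta$, then $(24s_j)$ is $\delta$-admissible.*

*Proof.* We check the two parts of (1) separately, ignoring indices with $s_j=\infty$.

*Claim 1. For every $j$, $s_j\ge\frac k2\ln(1/\delta)$.*

Write $s=s_j$ and run the algorithm on the zero table with $n$ rows. For some arm, the fraction $F$ of trials on which it is pulled has $\mathbb EF\le1/k$. Now put ones in $s$ distinct, uniformly random rows of that column.

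The run is unchanged until it finds a one. Choosing the rows with replacement instead changes their distribution by at most $s^2/n$ in total variation. So the algorithm finds no one with probability at least

$$\mathbb E(1-F)^s-s^2/n\ge(1-1/k)^s-s^2/n .$$

Some fixed table has at least this failure probability. Letting $n\to\infty$ gives $\delta\ge(1-1/k)^s\ge e^{-2s/k}$, which proves the claim.

Now put $\rho_j=2^j/(24s_j)$ and $k_j=\lfloor k\rho_j\rfloor$. Call $j$ *active* if $k_j\ge1$. Only active indices contribute to the sum in (1) for the profile $(24s_j)$.

*Claim 2. If $D$ is a finite set of active indices with $\sum_{j\in D}\rho_j\le1$, then*

$$3\sum_{j\in D}\rho_j\ln(1+k_j)\le1. \tag{4}$$

Choose disjoint sets $K_j$ of $k_j$ arms for $j\in D$, and take $\eta=\frac14$. Going through $D$ in increasing order, apply Lemma 5 to $K_j$ with $s=s_j$ and $\beta=3\rho_j\kappa_{k_j}$.

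Stage $j$ costs at most $2^j/8$. The total cost through stage $j$ is thus less than $2^j/4\le(1-\delta)2^j-\eta$. By Lemma 4, stage $j$ cannot include $s_j$ moves on one arm. It therefore ends with commitments to $K_j$ exceeding $3\rho_j\kappa_{k_j}$. Later stages do not reduce them, so (3) gives (4).

It remains to remove the hypothesis of Claim 2. A table with exactly $s_j$ rows shows that $s_j\ge2^j$, so $\rho_j\le\frac1{24}$. Also, (4) implies $\sum_{j\in D}\rho_j\le1/(3\ln2)<\frac12$. Hence, if $D$ satisfies the hypothesis, so does $D$ with any one active index added. By induction, (4) holds for every finite set of active indices. Since $\ln(1+k_j)\ge\ln_+(k\rho_j)$, the second part of (1) follows. □

**Corollary 1.** *For $k\ge2$, $r\ge1$ and $0<\delta\le\frac12$, the least $s$ for which an $(r,s,\delta)$-competitive algorithm exists is $\Theta(k\ln(1/\delta)+r\ln k)$, with absolute constants.*

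*Proof.* An $(r,s,\delta)$-competitive algorithm is also $(1,s,\delta)$-competitive, so the lower bound follows from Claim 1 and Theorem 3. For the upper bound, choose $j$ with $r\le2^j<2r$. Apply Theorem 1 with $s_j=\lceil k\ln(1/\delta)+2^j(1+\ln k)\rceil$ and all other terms infinite. □

### 3.3 Discussion

Threshold Ascent requires its user to choose $r$. Theorems 1 and 4 give the cost of declining to choose.

Take $\delta=\frac12$, and ask for a common ratio $c$ at $N$ different values $r=2^j\ge k$. Up to constant factors in $c$, condition (1) becomes $c\ge N\ln_+(k/c)$. The best common ratio is therefore $\Theta(N\ln(1+k/N))$. When $N\le\sqrt k$, each scale costs a further $\Theta(\ln k)$. When $N\ge k$, uniform sampling is optimal up to a constant.

## 4 Coarse Payoffs and Short Runs

The tables of §3 may be very long and contain very many distinct values. We now restrict payoffs to $\{0,\Delta,\dots,1\}$, where $L=1/\Delta$ is an integer. We also require $n\le hr$, where $h$ is an integer or $\infty$. Let $c(k,L,h)$ be the optimal ratio over these tables, with $k$, $L$ and $h$ fixed as $r\to\infty$. Assume that $m=\min\{k,L,h\}\ge3$.

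Lemma 6 gives a lower bound using small tables. Lemmas 7 and 8 give algorithms that exploit a coarse grid and a short run, respectively. Theorem 5 combines them.

### 4.1 A Small Hard Instance

**Lemma 6.** *$c(k,L,h)\ge\ln m-\ln\ln m-2$.*

*Proof.* The bound is negative for $m<8$, so let $m\ge8$. Use $m$ epochs of $N=\lfloor(1-2/\ln m)r\rfloor$ trials each. In epoch $j$, each arm $i$ with $j\le i\le m$ pays $i\Delta$ with probability $1/(i-j+1)$, independently on each trial. All other payoffs are 0.

For $\ell\le m$, let table $\ell$ be this random table with every epoch after the $\ell$-th replaced by zeros. Let $A_\ell$ be the number of payoffs $\ge\ell\Delta$ received in the first $\ell$ epochs. It has the same distribution on table $\ell$ as on table $m$.

Consider a pull of arm $i$ in epoch $j$ of table $m$, with $j\le i\le m$. With probability $1/(i-j+1)$ it adds one to each of $A_j,\dots,A_i$. Other pulls add nothing. Hence $\sum_\ell\mathbb EA_\ell\le mN$, and some $\ell\ge m/\ln m$ satisfies

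$$\mathbb P[A_\ell\ge r]\le\frac{\mathbb EA_\ell}r\le\frac{1-2/\ln m}{1-1/\ln m}<1 .$$

By the law of large numbers, with probability $1-o(1)$ arm $\ell$ pays $\ell\Delta$ at least $N\ln\ell$ times in table $\ell$. So the error stays bounded away from 0 whenever

$$c<(1-2/\ln m)(\ln m-\ln\ln m).$$

By averaging, this also holds on some fixed table for each large $r$. The right side is at least the stated bound. □

### 4.2 Two Algorithms

We use the Hedge algorithm [11]. Given gain vectors $d_t\in[0,B]^P$, it forms distributions $\pi_t$ with $\pi_t(v)\propto\exp\big(\frac\epsilon B\sum_{u<t}d_u(v)\big)$. For every $v\in P$ and $0<\epsilon\le1$,

$$\sum_t\langle\pi_t,d_t\rangle\ge(1-\tfrac\epsilon2)\sum_td_t(v)-\tfrac B\epsilon\ln|P| . \tag{5}$$

This holds because the logarithm of the normalizing sum grows by at most $(e^\epsilon-1)\langle\pi_t,d_t\rangle/B$ on trial $t$.

Set $\epsilon=r^{-1/4}$. Both algorithms independently make each trial a *probe* with probability $\epsilon$. On a probe they pull a uniformly random arm. For $i\le k$ and $1\le\ell\le L$, put

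$$f_t(i,\ell)=\mathbf 1\{x_{t,i}\ge\ell\Delta\},\qquad\hat f_t(i,\ell)=\tfrac k\epsilon\,f_t(i,\ell)\,\mathbf 1\{t\text{ is a probe and }I_t=i\}.$$

The vector $\hat f_t$ is observable and has conditional mean $f_t$.

Write $X\succeq Y$ if $X\ge(1-o(1))Y-o(r)$ with probability $1-o(1)$, uniformly over tables. All summands below lie in $[0,B]$ with $B=O(r^{1/4})$. Chernoff's inequality with $\alpha=\ln r$ therefore relates each sum to its sum of conditional means by $\succeq$ in both directions. Inequality (5) gives $\sum_t\langle\pi_t,d_t\rangle\succeq\sum_td_t(v)$.

In both proofs $s=\lceil cr\rceil\ge r$. The case $V_s\le0$ is then trivial, so we fix a pair $(i^*,\ell^*)$ with $V_s=\ell^*\Delta$ and $\sum_tf_t(i^*,\ell^*)\ge s$.

**Lemma 7.** *$c(k,L,h)\le U(L)$.*

*Proof.* For each level $\ell$, run Hedge over the arms with gains $\hat f_t(\cdot,\ell)$. On each trial, draw a recommended arm from its distribution $\pi^\ell_t$.

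Form a new table with $L$ columns and one row for each trial that is not a probe. Its entry in column $\ell$ is the payoff of the arm recommended for level $\ell$. Run Follow the Elite on this table, using the weights of Theorem 2 for $L$ arms and independent coins. The new table depends only on the original table, the probes and the recommendations. Conditioned on these, it is fixed.

Let $Y$ count the entries $\ge V_s$ in column $\ell^*$ of the new table. Then

$$Y\succeq\sum_t\langle\pi_t^{\ell^*},f_t(\cdot,\ell^*)\rangle\succeq\sum_t\langle\pi_t^{\ell^*},\hat f_t(\cdot,\ell^*)\rangle\succeq\sum_t\hat f_t(i^*,\ell^*)\succeq s .$$

If $c>c'>U(L)$, it follows that $Y\ge\lceil c'r\rceil$ with probability $1-o(1)$. Theorem 2 and Lemma 2 then give $T_r\ge V_s$ with probability $1-o(1)$. □

**Lemma 8.** *If $h<\infty$, then $c(k,L,h)\le\ln h+2$.*

*Proof.* Put $Z=1+\ln h$. Order the pairs $v=(i,\ell)$ by increasing $\ell$, breaking ties arbitrarily. Run one copy of Hedge over the pairs, with gains

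$$d_t(i,\ell)=\hat f_t(i,\ell)+Z\cdot\mathbf 1\{x_{t,I_t}<\ell\Delta\}.$$

Let $\Pi_t(v)=\sum_{v'\le v}\pi_t(v')$. On a trial that is not a probe, choose each pair $v$ with probability at least

$$\frac{\pi_t(v)}{Z\max\{\Pi_t(v),1/h\}},$$

and pull its arm. This is possible because these numbers sum to at most $Z^{-1}\int_0^1du/\max\{u,1/h\}=1$.

Let $W_t$ be the $\pi_t$-weight of the pairs whose level is reached by the payoff on trial $t$. If the chosen pair $v$ has $f_t(v)=1$, then $W_t\ge\Pi_t(v)$. The pairs with $\Pi_t(v)<1/h$ have total weight less than $1/h$. Therefore, conditionally on the past,

$$Z\,\mathbb EW_t\ge(1-\epsilon)\big(\langle\pi_t,f_t\rangle-1/h\big).$$

Since $\langle\pi_t,d_t\rangle=\langle\pi_t,\hat f_t\rangle+Z(1-W_t)$, its conditional mean is at most $Z+1/h+\epsilon$.

Let $A$ be the number of payoffs $\ge V_s$ received. Then

$$n(Z+1/h+\epsilon)\succeq\sum_t\langle\pi_t,d_t\rangle\succeq\sum_td_t(i^*,\ell^*)\succeq s+Z(n-A).$$

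Because $n\le hr$, this gives $ZA\ge s-r-o(r)$ with probability $1-o(1)$. If $c>Z+1$, then $A\ge r$ with probability $1-o(1)$. □

### 4.3 Result

**Theorem 5.** *Let $L=1/\Delta$ be finite and $m=\min\{k,L,h\}\ge3$. Then*

$$\ln m-\ln\ln m-2\le c(k,L,h)\le\min\{U(k),\,U(L),\,\ln h+2\}.$$

*In particular, $c(k,L,h)=\ln m+O(\ln\ln m)$ as $m\to\infty$.*

*Proof.* Combine Theorem 2 with Lemmas 6, 7 and 8. □

## 5 Conclusions

We have determined what can be guaranteed about the $r$-th best payoff when the payoffs form an arbitrary table fixed in advance. For real payoffs and unrestricted runs, the first payoff at an unknown level costs order $k$ opportunities on the best arm, and each further one costs order $\ln k$. A rule that returns to the arms behind its best payoffs attains the optimal ratio up to an additive term that vanishes as $k$ grows. With other weights, it attains every achievable profile within a constant factor.

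Two questions remain open: the exact value of $c(k)$ for small $k$, and the optimal ratio for short runs when payoffs do not lie on a grid.
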